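# On the optimal concentration of weakly self-bounding functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how far the inequalities of Boucheron, Lugosi and Massart for weakly $(a,b)$-self-bounding functions can be improved. Their side conditions on the sign and size of the increments can be dropped altogether: both tails then obey Maurer's bound on the Laplace transform with $a$ and $b$ doubled, and examples show that this is optimal. For increments in $[0,1]$ and $0\le a\le 1$, we find the optimal bound on the Laplace transform for the lower tail. In particular, the critical value $a=1/3$ for a sub-Gaussian lower tail cannot be lowered. We also show that the two self-bounding properties of the squared convex distance yield Talagrand's inequality with the constant $4.8$, but cannot yield the constant $4$.

**Key words:** concentration inequality, self-bounding function, transportation inequality, convex distance.

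## 1 Introduction

Consider a random variable $Z=f(X_1,\dots,X_n)$, where the $X_i$ are independent with values in a measurable space $\mathcal X$ and $f:\mathcal X^n\to\mathbb R$ is measurable. Write $x^{(i)}$ for the vector $x$ with its $i$-th coordinate deleted, and let $\psi(u)=e^u-u-1$.

**Definition 1.** *Let $a,b\ge0$. The function $f$ is* weakly $(a,b)$-self-bounding *if there are measurable functions $f_i:\mathcal X^{n-1}\to\mathbb R$ such that*
$$\sum_{i=1}^n\big(f(x)-f_i(x^{(i)})\big)^2\le af(x)+b\qquad\text{for all }x\in\mathcal X^n. \tag{1}$$

Such a function is bounded (see Lemma 1). Throughout, we put $v=a\mathbb EZ+b$ and exclude the trivial case $v=0$.

By the Efron–Stein inequality, (1) implies $\mathrm{Var}(Z)\le v$. The exponential versions of this bound known to us all require something more of the increments $f-f_i$. If $f_i\le f$, Maurer [14] (see also [4, Theorem 1]) obtains
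$$\log\mathbb Ee^{\lambda(Z-\mathbb EZ)}\le\frac{v\lambda^2}{2(1-a\lambda/2)}\qquad\text{for }0\le\lambda<2/a. \tag{2}$$
Klochkov and Zhivotovskiy [8] treat the lower tail when $f_i\ge f$. The usual side condition for the lower tail is
$$0\le f(x)-f_i(x^{(i)})\le1\qquad\text{for all }i\text{ and }x. \tag{3}$$
For non-negative $f$ satisfying (1) and the upper bound in (3), Boucheron, Lugosi and Massart [4] prove that, for $0<t\le\mathbb EZ$,
$$\mathbb P\{Z\le\mathbb EZ-t\}\le\exp\Big(-\frac{t^2}{2(v+ct)}\Big)\qquad\text{with }c=\frac{(1-3a)_+}{6}. \tag{4}$$
Thus the lower tail is sub-Gaussian with variance proxy $v$ when $a\ge1/3$. They leave open whether $1/3$ is optimal. For $a=0$, Maurer [15, Theorem 18] gives under (3) a bound whose exponent grows like $t\log t$.

This paper asks whether the side conditions are needed, and what the best bounds are with and without them. The first theorem shows that (1) alone controls both tails.

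**Theorem 1.** *If $f$ is weakly $(a,b)$-self-bounding, then for every real $\lambda$ with $a\lambda<1$,*
$$\log\mathbb Ee^{\lambda(Z-\mathbb EZ)}\le\frac{v\lambda^2}{1-a\lambda}.$$
*Consequently, for $t>0$,*
$$\mathbb P\{Z\ge\mathbb EZ+t\}\le\exp\Big(-\frac{t^2}{(\sqrt v+\sqrt{v+at})^2}\Big)$$
*and, if $at\le v$,*
$$\mathbb P\{Z\le\mathbb EZ-t\}\le\exp\Big(-\frac{t^2}{(\sqrt v+\sqrt{v-at})^2}\Big).$$

The first bound is (2) with $(2a,2b)$ in place of $(a,b)$. The increments may have either sign and any size allowed by (1). For instance, $f_i$ may be a statistic recomputed without the $i$-th observation, as in the jackknife, or the average of $f$ over its $i$-th variable. In either case, a uniform bound $\sum_i(f-f_i)^2\le b$ gives $\mathbb P\{|Z-\mathbb EZ|\ge t\}\le2e^{-t^2/(4b)}$, whatever the laws of the $X_i$.

The second theorem quantifies what (3) adds.

**Theorem 2.** *If $f$ satisfies (1) and (3), then for every $\lambda<0$,*
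$$\log\mathbb Ee^{\lambda(Z-\mathbb EZ)}\le v\Lambda_a(\lambda),\qquad\text{where}\quad\Lambda_a(\lambda)=\frac{\lambda\psi(\lambda)}{\lambda+(1-a)\psi(\lambda)}.$$

Our main result is that Theorem 1 cannot be improved, nor can Theorem 2 when $a\le1$.

**Theorem 3.** *Fix $a\ge0$. Let $\mathcal F_a$ be the class of non-negative functions of finitely many i.i.d. Bernoulli variables that satisfy (1), with $b=0$ if $a>0$ and with arbitrary $b$ if $a=0$.*

*(i) If $a\lambda<1$, the supremum of $v^{-1}\log\mathbb Ee^{\lambda(Z-\mathbb EZ)}$ over $\mathcal F_a$ equals $\lambda^2/(1-a\lambda)$. Moreover, take either tail bound of Theorem 1 and any $u>0$, with $au<1$ for the lower tail. There is a sequence in $\mathcal F_a$, with $v\to\infty$ and $t/v\to u$, along which the logarithms of the two sides of that bound have ratio tending to $1$.*

*(ii) If $a\le1$ and $\lambda<0$, the supremum of the same quantity over the members of $\mathcal F_a$ that satisfy (3) equals $\Lambda_a(\lambda)$.*

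*(iii) If $a<1/3$ and $c$ in (4) is replaced by any smaller non-negative number, then (4) fails for some member of $\mathcal F_a$ satisfying (3) and some $0<t\le\mathbb EZ$.*

Part (iii) answers the question of [4]: the critical value is exactly $1/3$, and below it the coefficient $(1-3a)/6$ is optimal too. The critical value can be read off from the expansion
$$\frac1{\Lambda_a(\lambda)}=\frac2{\lambda^2}+\frac{1/3-a}{\lambda}+O(1)\qquad(\lambda\to0).$$
At $a=1$ we have $\Lambda_1=\psi$, the Poisson bound of [3, 4]. Under (3) with $a>1$, we do not determine the optimal bound.

Section 2 constructs the examples, and Section 3 deals with the convex distance inequality. Theorems 1 and 2 are proved in Section 4. Theorem 1 rests on a transportation inequality for the discrete cube, which is proved in Section 5.

## 2 Functions of a binomial variable

All our examples have the same form. Fix $\kappa>0$, let $m$ be a large integer, and take $n=m^2$ independent Bernoulli variables with parameter $\kappa/m$. Their sum $N$ has mean $\kappa m$ and variance at most $\kappa m$. By Stirling's formula, if $k/m\to u\ge0$, then
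$$\log\mathbb P\{N=k\}=-m\Big(u\log\frac u\kappa-u+\kappa\Big)+o(m). \tag{5}$$
Given a function $F$, put $f(x)=F(\sum_jx_j)$ and $f_i(x^{(i)})=F(\sum_{j\ne i}x_j)$. Condition (1) becomes
$$k\big(F(k)-F(k-1)\big)^2\le aF(k)+b\qquad(0\le k\le n), \tag{6}$$
with left-hand side $0$ for $k=0$. Condition (3) says that the increments of $F$ lie in $[0,1]$.

If $a>0$, adding $b/a$ to $F$ makes $f$ non-negative and weakly $(a,0)$-self-bounding. If $a=0$, any constant may be added. Neither operation changes $v$ or $Z-\mathbb EZ$, so it suffices to verify (6) for some $b\ge0$.

*Proof of Theorem 3.* The upper bounds are Theorems 1 and 2. For the lower bounds we take $\kappa=1$ and let $m\to\infty$.

(i) We may assume $\lambda\ne0$. Let
$$\rho=-\frac{\sqrt m}\lambda,\qquad h(k)=\sqrt{\min(k,m)+1},\qquad F=2\rho h+ah^2,$$
so that $aF+\rho^2=(\rho+ah)^2$. For $1\le k\le m$, put $\bar h=(h(k)+h(k-1))/2\ge\sqrt k$. Then $F(k)-F(k-1)=(\rho+a\bar h)/\bar h$. Hence, uniformly in $k$,
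$$k\big(F(k)-F(k-1)\big)^2\le(\rho+a\bar h)^2\le aF(k)+\rho^2+O(\sqrt m).$$
For other $k$ the left-hand side vanishes. Thus (6) holds with $b=\rho^2+O(\sqrt m)$.

By bounded convergence, $\mathbb EZ/m\to a-2/\lambda$, and so $v/m\to(1-a\lambda)^2/\lambda^2$. The event $\{N=0\}$ has probability $e^{-m+o(m)}$, and on it
$$Z-\mathbb EZ=m\,\frac{2-a\lambda}{\lambda}+o(m).$$
Therefore
$$\log\mathbb Ee^{\lambda(Z-\mathbb EZ)}\ge m(1-a\lambda)+o(m)=\frac{v\lambda^2}{1-a\lambda}+o(v).$$

For the tails take $t=|F(0)-\mathbb EZ|$. Then $t/v\to u$, where
$$u=\frac{|\lambda|(2-a\lambda)}{(1-a\lambda)^2},\qquad\frac{u^2}{(1+\sqrt{1\pm au})^2}=\frac{\lambda^2}{(1-a\lambda)^2}, \tag{7}$$
and $\pm$ is the sign of $\lambda$. The last quantity is the limit of $m/v$, so the event $\{N=0\}$ attains the exponent in Theorem 1. As $\lambda$ ranges over $(0,1/a)$, $u$ covers $(0,\infty)$. As $\lambda$ ranges over $(-\infty,0)$, $u$ covers $(0,1/a)$.

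(ii) Put $s=-\lambda$ and $\theta=(1-e^{-s})/s\in(0,1)$. Since $\psi(-s)=s(1-\theta)$,
$$\Lambda_a(-s)=\frac{s(1-\theta)}{1-(1-a)(1-\theta)}. \tag{8}$$
Let $k_0=\theta^2m$, $b=(1-a)k_0$, and
$$\varphi(u)=u-(1-a)\big(\sqrt u-\sqrt{k_0}\big)_+^2.$$
This function is concave, with $0\le\varphi'\le1$. For $u\le k_0$ we have $u\varphi'(u)^2=u\le a\varphi(u)+b$. For $u\ge k_0$,
$$u\varphi'(u)^2=\big(a\sqrt u+(1-a)\sqrt{k_0}\big)^2=a\varphi(u)+b.$$
Take $F(k)=\varphi(k+1)$. Then $0\le F(k)-F(k-1)\le\varphi'(k)$ and $\varphi(k)\le F(k)$, so (3) and (6) hold.

Let $t=\mathbb EZ-me^{-s}-1$. Since $\mathbb EZ=\varphi(m)+O(\sqrt m)$,
$$\frac tm\to T=1-e^{-s}-(1-a)(1-\theta)^2,\qquad\frac vm\to V=\big(1-(1-a)(1-\theta)\big)^2.$$
As $Z\le N+1$, (5) gives
$$\log\mathbb P\{Z\le\mathbb EZ-t\}\ge-mS+o(m),\qquad S=1-e^{-s}-se^{-s}. \tag{9}$$
Hence $\log\mathbb Ee^{-s(Z-\mathbb EZ)}\ge m(sT-S)+o(m)$. This proves (ii), because
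$$sT-S=s(1-\theta)\big(1-(1-a)(1-\theta)\big)=V\Lambda_a(-s).$$

(iii) We use the same example. As $s\to0$,
$$T=s-\frac{3-a}4s^2+O(s^3),\qquad V=1-(1-a)s+O(s^2),\qquad S=\frac{s^2}2-\frac{s^3}3+O(s^4).$$
It follows that
$$\frac{T^2}{2(V+cT)}-S=\frac{s^3}2\Big(\frac{1-3a}6-c\Big)+O(s^4).$$
If $c<(1-3a)/6$, fix a small $s$ for which this difference and $T$ are positive. Then (9) contradicts (4) for large $m$. Finally, $t\le\mathbb EZ$, because $Z\ge0$ and the event in (9) has positive probability. □

## 3 The convex distance inequality

Talagrand's inequality [18] states that $\mathbb P\{X\in A\}\,\mathbb Ee^{d_T(X,A)^2/4}\le1$, where $X=(X_1,\dots,X_n)$ and
$$d_T(x,A)=\sup_{\alpha\in[0,\infty)^n,\ \|\alpha\|_2=1}\ \inf_{y\in A}\sum_{i:\,x_i\ne y_i}\alpha_i.$$
Boucheron, Lugosi and Massart [4] show that $d_T(\cdot,A)^2$ is weakly $(4,0)$-self-bounding and satisfies (3). From these two properties they derive the inequality with $10$ in place of $4$.

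To measure what this approach can give, let $C_*$ be the infimum of the constants $C>0$ such that
$$\mathbb P\{Z=0\}\,\mathbb Ee^{Z/C}\le1 \tag{10}$$
for every weakly $(4,0)$-self-bounding function satisfying (3).

Theorem 1 already gives $C=8$, without using (3). Indeed, for $b=0$ it yields $\mathbb P\{Z=0\}\le e^{-\mathbb EZ/a}$ and $\mathbb Ee^{Z/(2a)}\le e^{\mathbb EZ/a}$. With (3) one gets closer to $4$, but cannot reach it.

**Theorem 4.** $4.02<C_*\le4.8$.

A proof with the constant $4$ must therefore use more about $d_T$. For example, Massart and Rivoirard [13] use its regularity with respect to weighted Hamming distances.

*Proof.* For the lower bound, use the construction of Section 2 with $\kappa=25/2$ and
$$F(u)=4\big(\sqrt{\min(u,16m)}-3\sqrt m\big)_+^2.$$
On $[0,16m]$ this function is convex, with $0\le F'\le1$ and $uF'(u)^2=4F(u)$. Beyond $16m$ it is constant. Hence (3) and (6) hold with $(a,b)=(4,0)$. Since $F(9m)=0$ and $F(16m)=4m$, (5) gives
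$$\log\big(\mathbb P\{Z=0\}\,\mathbb Ee^{Z/C}\big)\ge m\Big(\frac4C-9\log\frac{18}{25}-16\log\frac{32}{25}\Big)+o(m).$$
As $9\log(18/25)+16\log(32/25)=0.9932\ldots$, we obtain $C_*>4.02$.

For the upper bound, let $H(s)=-\log\mathbb Ee^{-sZ}$, which is positive for $s>0$. As in [4], Theorem 5 below and the monotonicity of $\psi(u)/u^2$ give $H\le(s+4\psi)H'$, where $\psi=\psi(s)$. Put
$$k=s+\tfrac85\psi,\qquad g=\frac k{1+\frac{14}5k}.$$
Using $\psi'=s+\psi$, we find
$$k\big(1+\tfrac{14}5k\big)-k'(s+4\psi)=\tfrac65s^2+\tfrac{24}{25}s\psi+\tfrac{96}{125}\psi^2-\tfrac{12}5\psi.$$
This is non-negative, because $2\psi\le s^2+\frac23s\psi$ by comparison of power series. Thus $g'/g\le1/(s+4\psi)\le H'/H$, and $H/g$ is non-decreasing. Its limit at $0$ is $\mathbb EZ$. Letting $s\to\infty$ gives $\mathbb P\{Z=0\}\le e^{-5\mathbb EZ/14}$. On the other hand, (2) with $\lambda=5/24$ gives $\mathbb Ee^{5Z/24}\le e^{5\mathbb EZ/14}$. So (10) holds with $C=24/5$. □

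## 4 Proofs

We first reduce both theorems to the discrete cube, by an extreme point argument that goes back to Hoeffding [7].

**Lemma 1.** *A function satisfying (1) is bounded. It suffices to prove the bounds on the Laplace transform in Theorems 1 and 2 for product measures of full support on $\{0,1\}^n$.*

*Proof.* Let $g=\sqrt{af+b}$. If $x$ and $x'$ differ in one coordinate, (1) gives $|f(x)-f(x')|\le g(x)+g(x')$. For $a=0$ the right-hand side is $2\sqrt b$. For $a>0$ we deduce $|g(x)-g(x')|\le a$. In both cases $f$ is bounded.

Fix $\lambda$ and $i$. Integrating $(f,e^{\lambda f})$ over the coordinates other than $i$ gives a bounded measurable map $\mathcal X\to\mathbb R^2$. Its mean lies in the convex hull of its range. So the law of $X_i$ may be replaced by a finitely supported one without changing $\mathbb EZ$ or $\mathbb Ee^{\lambda Z}$.

The laws on that finite set which preserve $\mathbb EZ$ form a polytope whose vertices have at most two atoms. The linear functional $\mathbb Ee^{\lambda Z}$ is maximized at a vertex. Make this replacement for each $i$ in turn, and label the atoms $0$ and $1$, duplicating the atom if there is only one. Conditions (1) and (3) are inherited. □

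From now on, $P=P_1\otimes\dots\otimes P_n$ has full support on $\{0,1\}^n$. We write $\mathbb E_i$ for integration of the $i$-th coordinate against $P_i$, $x^{\oplus i}$ for $x$ with that coordinate flipped, and $d$ for the Hamming distance. The relative entropy of a probability measure $Q$ is
$$K(Q)=\sum_xQ(x)\log\frac{Q(x)}{P(x)}.$$

Theorem 2 uses the following inequality of Massart [12], stated as Theorem 2 in [4].

**Theorem 5** (Modified logarithmic Sobolev inequality). *Let $Z$ be a bounded function of independent variables, and let each $Z_i$ be a measurable function of all of them except the $i$-th. Then for $\lambda\in\mathbb R$,*
$$\lambda\mathbb E[Ze^{\lambda Z}]-\mathbb E[e^{\lambda Z}]\log\mathbb E[e^{\lambda Z}]\le\sum_{i=1}^n\mathbb E\big[e^{\lambda Z}\psi(-\lambda(Z-Z_i))\big].$$

We apply it to a family of regularizations of $f$ whose Lipschitz constant decreases with time. The scheme is modelled on the Hamilton–Jacobi argument of Bobkov, Gentil and Ledoux [1].

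*Proof of Theorem 2.* Let $s=-\lambda$ and $\omega=(1-e^{-s})^{-1}-s^{-1}>0$. For $0\le t\le\omega$, put
$$y_t=\frac s{1+st},\qquad\gamma_t=\frac s{1+ast},\qquad F_t(x)=\max_z\big\{\gamma_tf(z)-y_td(x,z)\big\}-b\int_0^t\gamma_u^2\,du.$$
By (3), $f$ is $1$-Lipschitz for $d$, so $F_0=sf$. The function $F_t$ is $y_t$-Lipschitz, so $D_i(x)=(F_t(x)-F_t(x^{\oplus i}))_+$ is at most $y_t$.

Let $z$ attain the maximum at $x$, and write $\delta_i=f(z)-f_i(z^{(i)})$. By (3), $\delta_i\ge(f(z)-f(z^{\oplus i}))_+$. There are two cases.

- If $z_i=x_i$, using $z^{\oplus i}$ as a candidate at $x^{\oplus i}$ shows that $D_i(x)\le\gamma_t\delta_i$.
- If $z_i\ne x_i$, using $z$ at $x^{\oplus i}$ shows that $D_i(x)=0$. Comparing $z$ with $z^{\oplus i}$ at $x$ shows that $y_t\le\gamma_t\delta_i$.

Summing the squares and using (1), we get
$$\sum_iD_i(x)^2+y_t^2\,d(x,z)\le\gamma_t^2\big(af(z)+b\big).$$
Now $F_t(x)$ is Lipschitz in $t$, while $y_t'=-y_t^2$ and $\gamma_t'=-a\gamma_t^2$. So for almost every $t$,
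$$\partial_tF_t(x)=y_t^2\,d(x,z)-\gamma_t^2\big(af(z)+b\big)\le-\sum_iD_i(x)^2. \tag{11}$$

For $t<\omega$, define $L_t\in(0,s]$ and $\mu_t$ by
$$\frac{1-e^{-L_t}}{L_t}=(1-e^{-s})\Big(t+\frac1s\Big),\qquad\mu_t=\frac{L_t}{y_t}=\frac{1-e^{-L_t}}{1-e^{-s}}.$$
Then $\mu_0=1$ and $\mu_t\to0$ as $t\to\omega$. Differentiation gives $\mu_t'=-L_t^2/\psi(L_t)$.

Let $M(t)=-\mu_t^{-1}\log\mathbb E_Pe^{-\mu_tF_t}$, and let $Q_t$ be the probability measure proportional to $e^{-\mu_tF_t}P$. For almost every $t$,
$$M'(t)=\mathbb E_{Q_t}\partial_tF_t-\frac{\mu_t'}{\mu_t^2}K(Q_t)=\mathbb E_{Q_t}\partial_tF_t+\frac{y_t^2}{\psi(L_t)}K(Q_t).$$
Apply Theorem 5 to $F_t$, with $Z_i$ its minimum over the $i$-th coordinate. Since $\psi(u)/u^2$ is non-decreasing,
$$K(Q_t)\le\mathbb E_{Q_t}\sum_i\psi(\mu_tD_i)\le\frac{\psi(L_t)}{y_t^2}\,\mathbb E_{Q_t}\sum_iD_i^2.$$
With (11) this gives $M'\le0$. Letting $t\to\omega$ and then taking $z=x$ in the definition of $F_\omega$,
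$$-\log\mathbb Ee^{-sZ}\ge\mathbb E_PF_\omega\ge\gamma_\omega\mathbb EZ-b\int_0^\omega\gamma_u^2\,du=s\mathbb EZ-v\,\frac{s^2\omega}{1+as\omega}.$$
With $\theta=(1-e^{-s})/s$ we have $s\omega=(1-\theta)/\theta$. The last fraction is therefore $\Lambda_a(-s)$, by the identity (8), which holds for all $a\ge0$. □

Under (1) alone, the increments that enter the exponential in Theorem 5 are uncontrolled, and the comparison leading to (11) is unavailable. We turn instead to the transportation method of Marton [11], in the dual form of Bobkov and Götze [2].

A *path* is a continuous, piecewise smooth family of probability measures $Q_t$ on the cube, together with functions $\sigma_{t,i}$ such that
$$\partial_tQ_t(x)=\sum_i\sigma_{t,i}(x),\qquad\sigma_{t,i}(x^{\oplus i})=-\sigma_{t,i}(x).$$
Its *length* is $\int\sqrt{I(t)}\,dt$, where
$$I(t)=\sum_i\sum_x\frac{\sigma_{t,i}(x)^2}{Q_t(x)}\qquad(0/0=0).$$
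Let $\mathcal W(Q,Q')$ be the infimum of the lengths of paths from $Q$ to $Q'$. It is symmetric and satisfies the triangle inequality. This is a distance of the kind introduced by Maas [10] and studied by Erbar and Maas [5], with a harmonic mean in place of their logarithmic mean.

**Lemma 2.** *For every probability measure $Q$ on $\{0,1\}^n$, $\ \mathcal W(Q,P)^2\le4K(Q)$.*

We postpone the proof to Section 5.

*Proof of Theorem 1.* By increasing $b$ slightly and then passing to the limit, we may assume $af+b>0$ everywhere. Along any path, the antisymmetry of $\sigma_{t,i}$, the Cauchy–Schwarz inequality and (1) give
$$\Big|\frac d{dt}\mathbb E_{Q_t}f\Big|=\Big|\sum_{i,x}\sigma_{t,i}(x)\big(f(x)-f_i(x^{(i)})\big)\Big|\le\sqrt{I(t)}\,\sqrt{a\mathbb E_{Q_t}f+b}.$$
Let $Q$ be the probability measure proportional to $e^{\lambda f}P$, and put
$$\delta=\frac12\int_{\mathbb EZ}^{\mathbb E_Qf}\frac{du}{\sqrt{au+b}}.$$
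By Lemma 2, $\delta^2\le K(Q)$. Computing the integral gives $\mathbb E_Qf-\mathbb EZ=2\sqrt v\,\delta+a\delta^2$. Therefore
$$\log\mathbb Ee^{\lambda(Z-\mathbb EZ)}=\lambda(\mathbb E_Qf-\mathbb EZ)-K(Q)\le2\lambda\sqrt v\,\delta-(1-a\lambda)\delta^2\le\frac{v\lambda^2}{1-a\lambda}.$$
The tail bounds follow from Markov's inequality, with $\lambda$ determined by (7) for $u=t/v$. For the lower tail with $at=v$, let $t$ increase to $v/a$. □

## 5 Proof of Lemma 2

We go from $Q$ to $P$ in two stages. The first raises the density wherever it is much smaller than at a neighbouring point. The second resamples the coordinates independently.

To obtain the constant $4$, the change of stage must occur at one particular level. Let $\tau\in(1/4,1/3)$ solve
$$1+\log\frac1{\tau^2}=\frac1\tau. \tag{12}$$
(Numerically, $\tau\approx0.2847$.) Call a probability measure $R$ *balanced* if its density $r=R/P$ is positive and $r\ge\tau^2\,\mathbb E_ir$ for every $i$.

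**Lemma 3.** *For every $Q$ there is a balanced $R$ with $\mathcal W(Q,R)^2\le4\tau\,(K(Q)-K(R))$.*

**Lemma 4.** *If $R$ is balanced, then $\mathcal W(R,P)^2\le4(1-\tau)K(R)$.*

The path in Lemma 3 is a binomial interpolation along an entropy-maximizing optimal coupling. Such paths and their Markov property come from the work of Léonard [9] and Hillion [6]. Samson [17] uses them to prove other transportation inequalities on the cube. We prove what we need about them directly.

*Proof of Lemma 3.* **Step 1: the measure $R$.** For $j\in\{0,1\}$ and $p=P_i(j)$, put
$$c_i(j)=\log\frac{1-\tau^2p}{\tau^2(1-p)}>0,\qquad c(x,y)=\sum_{i:\,x_i\ne y_i}c_i(x_i).$$
Then $c(x,y)\le c(x,z)+c(z,y)$. Equality holds exactly when $z$ is *between* $x$ and $y$, meaning that $z_i\in\{x_i,y_i\}$ for all $i$.

Among laws $\pi$ of pairs $(x,y)$ with second marginal $Q$, minimize $K(R)+\sum\pi(x,y)c(x,y)$, where $R$ is the first marginal. At a minimizer, $r=R/P$ is positive, because moving mass $h$ to an empty point changes the objective by $h\log h+O(h)$. Moving mass from $(x,y)$ to $(x',y)$ shows that
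$$\log r(x)+c(x,y)\le\log r(x')+c(x',y)\qquad\text{whenever }\pi(x,y)>0. \tag{13}$$
Every $x$ has such a $y$, so the triangle inequality gives
$$\log r(x)-\log r(x')\le c(x',x)\qquad\text{for all }x,x'. \tag{14}$$
In particular, with $p=P_i(x_i)$,
$$\mathbb E_ir(x)\le\big(p+(1-p)e^{c_i(x_i)}\big)r(x)=r(x)/\tau^2.$$
Thus $R$ is balanced.

Write $x\preceq y$ if $\log r(y)-\log r(x)=c(x,y)$. By (14),
$$x\preceq z\preceq y\iff x\preceq y\text{ and }z\text{ is between }x\text{ and }y. \tag{15}$$
By (13) with $x'=y$, together with (14), $\pi$ is supported on pairs $x\preceq y$. Replace $\pi$ by the coupling of $R$ and $Q$ that has the largest Shannon entropy among those supported on such pairs. Then
$$\pi(x,y)\pi(x',y')=\pi(x,y')\pi(x',y)\qquad\text{whenever }x,x'\preceq z\preceq y,y'. \tag{16}$$
Indeed, suppose that the left-hand side is the larger. Moving a small mass from each of $(x,y),(x',y')$ to $(x,y'),(x',y)$ then preserves the constraints and increases the entropy.

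**Step 2: the path.** Let $(U,V)$ have law $\pi$, and let $\xi_1,\dots,\xi_n$ be independent uniform variables on $[0,1]$, independent of $(U,V)$. Let $Y_t$ have $i$-th coordinate $U_i$ if $\xi_i\le t$, and $V_i$ otherwise. Its law $Q_t$ goes from $Q_0=Q$ to $Q_1=R$. For $0<t<1$,
$$\mathbb P\{U=x,Y_t=z,V=y\}=\pi(x,y)\,(1-t)^{d(x,z)}\,t^{d(z,y)}\,\mathbb 1_{\{x\preceq z\preceq y\}}.$$
By (16), $U$ and $V$ are conditionally independent given $Y_t$.

Fix $i$ and $j$, and write $[w,j]$ for the point $x$ with $x^{(i)}=w$ and $x_i=j$. For $0<t\le1$, define
$$\begin{aligned}
A_t(w)&=\mathbb P\{Y_t^{(i)}=w,\ U_i=V_i=j\},\\
J_t(w)&=\mathbb P\{Y_t^{(i)}=w,\ U_i=j,\ V_i=1-j\},\\
B_t(w)&=\mathbb P\{Y_t^{(i)}=w,\ U_i=V_i=1-j\}.
\end{aligned}$$
Call $w$ *active* at time $t$ if $J_t(w)>0$. In that case $[w,j]\preceq[w,1-j]$ by (15). Since the costs are positive, $w$ is then not active for the pair $(i,1-j)$. For active $w$, put $\alpha_t=A_t/J_t$ and $\beta_t=B_t/J_t$, so that
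$$Q_t([w,j])=J_t\,(\alpha_t+t),\qquad Q_t([w,1-j])=J_t\,(\beta_t+1-t). \tag{17}$$

Set $\sigma_{t,i}([w,j])=-\sigma_{t,i}([w,1-j])=J_t(w)$ for active $w$, and $\sigma_{t,i}=0$ on edges that are active for neither value of $j$. Giving each coordinate its own time parameter and differentiating shows that $\partial_tQ_t=\sum_i\sigma_{t,i}$.

Let $q_{ij}=\mathbb P\{U_i=j,V_i=1-j\}$, and let $\mathbb E_{ij}$ be expectation conditional on this event. Pairs with $q_{ij}=0$ are omitted. Regard $\alpha_t$ and $\beta_t$ as random variables by evaluating them at $Y_t^{(i)}$. With $p=P_i(j)$, (17) gives, for $0<t<1$,
$$I(t)=\sum_{i,j}q_{ij}\,\mathbb E_{ij}\Big[\frac1{\alpha_t+t}+\frac1{\beta_t+1-t}\Big], \tag{18}$$
$$\frac d{dt}K(Q_t)=\sum_{i,j}q_{ij}\,\mathbb E_{ij}\Big[\log\frac{\alpha_t+t}{\beta_t+1-t}+\log\frac{1-p}p\Big]. \tag{19}$$

**Step 3: comparison with time $1$.** Fix $i$, $j$ and $0<t<1$. We claim that
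$$\alpha_1\ge\mathbb E_{ij}\big[\alpha_t\mid U^{(i)}\big],\qquad\beta_t\ge\mathbb E_{ij}\big[\beta_1\mid Y_t^{(i)}\big]. \tag{20}$$
Put $\Gamma(u,w)=\mathbb P\{U^{(i)}=u,\,Y_t^{(i)}=w,\,U_i=j,\,V_i=1-j\}$. Its marginals are $J_1$ and $J_t$.

Let $w$ be active at time $t$. On the event $\{Y_t=[w,j]\}$ we have $U\preceq[w,j]\preceq[w,1-j]$, which forces $U_i=j$. According to the value of $V_i$, this event splits into parts of probabilities $A_t(w)$ and $tJ_t(w)$. By conditional independence, the law of $U$ does not depend on the part. Hence
$$\mathbb P\{U^{(i)}=u,\,Y_t^{(i)}=w,\,U_i=V_i=j\}=\alpha_t(w)\Gamma(u,w).$$
Summing over active $w$ gives $A_1(u)\ge\sum_w\alpha_t(w)\Gamma(u,w)$, which is the first inequality in (20).

Now let $u$ be active at time $1$, and put $x=[u,j]$ and $x'=[u,1-j]$, so that $x\preceq x'$. If $y_i=1-j$, then $x\preceq y$ and $x'\preceq y$ are equivalent by (15). Apply (16) with $z=x'$ and sum over $y'$ with $y'_i=1-j$. This gives $\pi(x',y)=\beta_1(u)\pi(x,y)$ whenever $y_i=1-j$. Since $Y_t^{(i)}$ does not involve the $i$-th coordinates,
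$$\mathbb P\{U^{(i)}=u,\,Y_t^{(i)}=w,\,U_i=V_i=1-j\}=\beta_1(u)\Gamma(u,w).$$
Summing over active $u$ gives the second inequality in (20).

At time $1$, the relation $x\preceq x'$ and (17) yield
$$\beta_1=\zeta\,(\alpha_1+1),\qquad\text{where}\quad\zeta=e^{c_i(j)}\frac{1-p}p=\frac{1-\tau^2p}{\tau^2p}.$$
Combining this with (20) and Jensen's inequality, we obtain
$$\beta_t\ge\zeta,\qquad\mathbb E_{ij}\log\beta_t\ge\mathbb E_{ij}\log\beta_1\ge\log\zeta+\mathbb E_{ij}\log(\alpha_t+1). \tag{21}$$

**Step 4: the length.** Put $\kappa_t=\sqrt t/(2\tau)$. By (18), (19) and (21),
$$\kappa_tI(t)+\frac d{dt}K(Q_t)\le\sum_{i,j}q_{ij}\,\mathbb E_{ij}\Big[\frac{\kappa_t}{\alpha_t+t}+\log\frac{\alpha_t+t}{\alpha_t+1}+\frac{\kappa_t}\zeta-c_i(j)\Big].$$
In terms of $y=t(\alpha_t+1)/(\alpha_t+t)\in(t,1]$, the first two terms in the bracket add up to
$$\frac{\kappa_t(y-t)}{t(1-t)}+\log\frac ty.$$
This is convex in $y$ and vanishes at $y=t$. At $y=1$ it equals $1/(2\tau\sqrt t)+\log t$, which is positive because $\sqrt t\log(1/t)\le2/e$. The bracket is therefore at most
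$$\frac1{2\tau\sqrt t}+\log t+\frac{\sqrt t}{2\tau\zeta}-c_i(j).$$
By (12) and the inequality $\log u\ge1-1/u$, the integral of this expression over $(0,1)$ is
$$\frac1\tau-1+\frac1{3\tau\zeta}-c_i(j)=\frac{\tau p}{3(1-\tau^2p)}-\log\frac{1-\tau^2p}{1-p}\le\frac{p\,(\tau/3-1+\tau^2)}{1-\tau^2p}<0.$$
Thus $\int_0^1\sqrt t\,I(t)\,dt\le2\tau(K(Q)-K(R))$. Since $\int_0^1t^{-1/2}dt=2$, the Cauchy–Schwarz inequality completes the proof. □

In the second stage we follow the semigroup and compare its speed with its entropy production, in the spirit of Otto and Villani [16]. The comparison we need holds only after integration over time.

*Proof of Lemma 4.* Put $\eta=1-\tau^2>8/9$. For $0\le t\le\eta$, let
$$T_{t,i}=\frac t\eta\,\mathrm{Id}+\Big(1-\frac t\eta\Big)\mathbb E_i,\qquad r_t=T_{t,1}\cdots T_{t,n}r,\qquad Q_t=r_tP.$$
Then $Q_0=P$ and $Q_\eta=R$. Define
$$h_{t,i}=\Big(\prod_{k\ne i}T_{t,k}\Big)r,\qquad g_{t,i}=\mathbb E_ih_{t,i},\qquad w_{t,i}=\frac1\eta\Big(1-\frac{h_{t,i}}{g_{t,i}}\Big).$$
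Since $R$ is balanced, $h_{t,i}\ge\tau^2g_{t,i}$, that is, $w_{t,i}\le1$. Moreover,
$$\mathbb E_iw_{t,i}=0,\qquad r_t=g_{t,i}(1-tw_{t,i}),\qquad\partial_tr_t=-\sum_ig_{t,i}w_{t,i}.$$
So $\sigma_{t,i}=-g_{t,i}w_{t,i}P$ defines a path. With the notation $\langle\phi(w)\rangle_t=\sum_i\mathbb E_P[g_{t,i}\,\phi(w_{t,i})]$, we have
$$I(t)=\Big\langle\frac{w^2}{1-tw}\Big\rangle_t,\qquad\frac d{dt}K(Q_t)=-\big\langle w\log(1-tw)\big\rangle_t.$$

We shall use the fact that
$$t\mapsto\langle\phi\rangle_t\ \text{ is non-decreasing for every convex }\phi. \tag{22}$$
Indeed, for $t<t'$ the pair $(g_{t,i},h_{t,i})$ is the image of $(g_{t',i},h_{t',i})$ under the Markov operator $\prod_{k\ne i}\big(\frac t{t'}\mathrm{Id}+(1-\frac t{t'})\mathbb E_k\big)$, which preserves $P$. The function $(g,h)\mapsto g\,\phi((1-h/g)/\eta)$ is jointly convex, so Jensen's inequality gives (22).

For $w\le1$, let
$$G_t(w)=\frac{\sqrt{1-t}\;w^2}{2(1-tw)}+w\log(1-tw).$$
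It is enough to show that $\int_0^\eta\langle G_t\rangle_t\,dt\le0$. This says that $\int_0^\eta\sqrt{1-t}\,I(t)\,dt\le2K(R)$. Since $\int_0^\eta(1-t)^{-1/2}dt=2(1-\tau)$, the lemma then follows by the Cauchy–Schwarz inequality. We have $G_t(w)=G_t(w_+)+G_t(-w_-)$, where $w_\pm=\max(\pm w,0)$, and we treat the two terms separately.

**The positive part.** Write $z=\sqrt{1-t}\in[\tau,1]$. We first show that
$$G_t(w)\le w^2G_t(1)\qquad(0\le w\le1). \tag{23}$$
We have $G_t(w)=w^2\sum_{k\ge0}e_kw^k$ with $e_k=\big(\frac z2-\frac t{k+1}\big)t^k$. There is an index $\ell\ge1$ such that $e_k\le0$ for $1\le k<\ell$ and $e_k\ge0$ for $k\ge\ell$. Hence
$$\sum_{k\ge1}e_k(1-w^k)\ge(1-w^\ell)\,\chi(z),\qquad\chi(z)=\sum_{k\ge1}e_k=\frac1{2z}+2\log z-\frac z2+1-z^2.$$

Now $\chi'(z)=-(4z^3+z^2-4z+1)/(2z^2)$. The cubic is convex on $(0,1]$, positive at $0.29$ and $1$, and negative at $0.3$. Thus the minimum of $\chi$ on $(0,1]$ is either $\chi(1)=0$ or its value at a point of $(0.29,0.3)$. On that interval $|\chi'|<1$, while $\chi(0.3)>0.018$. So $\chi\ge0$, and (23) follows.

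Next, $G_t(1)=1/(2z)+2\log z$ has the sign of $1/4-z\log(1/z)$. The function $z\log(1/z)$ is concave, equals $(1-\tau)/2>1/4$ at $\tau$, and vanishes at $1$. Therefore $G_t(1)$ is positive before some time $t_0$ and negative after it. Also, by (12),
$$\int_0^\eta G_t(1)\,dt=-\tau+\tau^2\Big(1+\log\frac1{\tau^2}\Big)=0.$$
Using (23), and then (22) with $\phi(w)=w_+^2$, we conclude that
$$\int_0^\eta\langle G_t(w_+)\rangle_t\,dt\le\int_0^\eta G_t(1)\big(\langle w_+^2\rangle_t-\langle w_+^2\rangle_{t_0}\big)\,dt\le0.$$

**The negative part.** For $u\ge0$, put $\Psi_t(u)=-\int_t^\eta G_s(-u)\,ds$. Then $\Psi_t(0)=\Psi_t'(0)=0$ and
$$\Psi_t''(u)=\int_t^\eta\frac{s(1+su)(2+su)-\sqrt{1-s}}{(1+su)^3}\,ds.$$
The numerator increases with $s$, so $\Psi_t''(u)\ge\min(\Psi_0''(u),0)$. Using $\sqrt{1-s}\le1-s/2$ and integrating,
$$\Psi_0''(u)\ge\frac{\eta^2}{1+\eta u}-\frac{\eta(2+\eta u-\eta/2)}{2(1+\eta u)^2}=\frac{\eta\big(\frac52\eta-2+(2\eta-1)\eta u\big)}{2(1+\eta u)^2}>0.$$

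Hence $\phi_t(w)=\Psi_t(w_-)$ is convex and non-negative, and it is continuously differentiable in $(t,w)$. By (22),
$$\frac d{dt}\langle\phi_t\rangle_t\ge\langle\partial_t\phi_t\rangle_t=\langle G_t(-w_-)\rangle_t.$$
Since $\phi_\eta=0$, integration gives $\int_0^\eta\langle G_t(-w_-)\rangle_t\,dt\le-\langle\phi_0\rangle_0\le0$. □

*Proof of Lemma 2.* Take $R$ from Lemma 3. By the triangle inequality, Lemma 4 and the Cauchy–Schwarz inequality,
$$\mathcal W(Q,P)\le2\sqrt\tau\,\sqrt{K(Q)-K(R)}+2\sqrt{1-\tau}\,\sqrt{K(R)}\le2\sqrt{K(Q)}.\qquad\square$$
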